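\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cA}{\mathcal{A}}

\title{The Attraction Rank of Nonsymmetric Determinantal Point Processes with Unrestricted Repulsion Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonsymmetric determinantal point processes (NDPPs) and determinant-ratio point processes (DRPPs) describe random subsets whose items may attract as well as repel. For $N$ items in $C$ internally attractive clusters, Ishibashi, Kawashima and Hino showed that a DRPP matches the pairwise interactions with attraction rank $C$, while an NDPP needs rank at least $(N-C)/2$ if its symmetric part is one prescribed matrix. They left the general case open. We prove that the least attraction rank over all positive semidefinite symmetric parts is $(N-C)^{1/2+o(1)}$, uniformly over partitions and for all fixed interaction strengths. Thus, for fixed $C$, the two models are separated without any prescribed repulsion. The linear bound, however, fails under an arbitrarily small entrywise change of the prescribed matrix. We also show that linear growth returns, for every symmetric part, when the triples in a cluster must share a common weight other than one exceptional value.
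\end{abstract}

\section{Introduction}

A determinantal point process (DPP) \citep{Macchi1975,Kulesza2012} weights each subset of a ground set by a principal minor of a kernel matrix. With a symmetric kernel, items can only repel. The nonsymmetric DPP (NDPP) of \citet{Gartrell2019} obtains attraction by adding a skew-symmetric matrix to a positive semidefinite one. The added matrix is stored as two factors with $r_A$ columns each, so the \emph{attraction rank} $r_A$ measures the cost of modeling attraction.

\citet{Ishibashi2026} introduced an alternative, the determinant-ratio point process (DRPP), and compared the two models on $N$ items divided into $C$ clusters. Their Theorem~2 states that a DRPP realizes clustered pairwise attraction with rank $C$, and that an NDPP needs $r_A\ge (N-C)/2$. However, this bound assumes that the symmetric part of the NDPP equals one particular matrix, whereas a general NDPP chooses both parts together. They list lower bounds for general NDPPs, and higher-order interactions, as open directions.

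In this work, we remove the assumption and determine the exponent of the attraction rank. If the attraction within clusters has strength $\gamma_+>1$, then every NDPP that realizes the pairwise interactions satisfies
\[
r_A(r_A+1)\ \ge\ (1-1/\gamma_+)(N-C).
\]
Conversely, for every $\varepsilon>0$ and every partition, we construct an NDPP that realizes them exactly with $r_A=O((N-C)^{1/2+\varepsilon})$. Its symmetric part is diagonal plus low rank, and can be taken arbitrarily close, entry by entry, to the matrix prescribed by \citet{Ishibashi2026}.

The construction is the harder direction. A skew-symmetric matrix whose off-diagonal entries share one nonzero magnitude has almost full rank, for a parity reason. We show that small variations of the magnitudes, chosen with suitable divisibility properties, allow the rank to fall almost to the square root of the order.

We further examine interactions of order three. If all triples in a cluster must have the same normalized weight, then $r_A\ge N/(2C)-1$ for every symmetric part, except possibly at one value of that weight. For a free symmetric part and fixed $C$, matching pairs therefore has exponent $1/2$, while matching triples as well typically requires linear rank.

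\section{Related work}

Given a matrix $\bm L$ indexed by $\Omega=\{1,\dots,N\}$ with nonnegative principal minors, the associated process is
\[
P(Y)=\frac{\det(\bm L[Y])}{\det(\bm L+\bm I)},\qquad Y\subseteq\Omega .
\]
Following \citet{Gartrell2019}, an NDPP has a real kernel
\begin{equation}\label{eq:ndpp}
\bm L=\bm H+\bm A,\qquad \bm H=\bm H^\top\succeq0,\qquad
\bm A=\bm B\bm C^\top-\bm C\bm B^\top,\qquad \bm B,\bm C\in\mathbb R^{N\times r_A}.
\end{equation}
Every skew-symmetric $\bm A$ has such a factorization with $r_A=\rank(\bm A)/2$. We write $r_H=\rank\bm H$. A DRPP instead gives $Y$ the weight $\det(\bm K[Y])/\det(\bm S[Y])$ for positive definite $\bm K$ and $\bm S=\epsilon_S\bm I+\bm U\bm U^\top$. Its attraction rank is the number of columns of $\bm U$.

The closest earlier result is Theorem~2 of \citet{Ishibashi2026}. Fixing $\bm H$ forces the entries of $\bm A$ within a cluster to have equal magnitudes, and their proof then uses the oddness of a Pfaffian with entries $\pm1$. The same rank bound appears as the symplectic Gerzon bound of \citet[Proposition~25]{Fallon2025}. Neither result applies when the magnitudes vary.

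Another line of work minimizes the rank of a matrix with prescribed absolute values; see \citet{Goucha2019}. The basic lower bound there comes from squaring the entries, as does Gerzon's bound for equiangular lines \citep{Lemmens1973}. Our lower bound uses the same device. Because the magnitudes are unknown in our setting, we count negative eigenvalues of the squared matrix instead of computing its rank.

Our upper bound borrows two ideas. Combining indicator functions of subspaces over a finite field to obtain low-rank matrices with prescribed entries is a method of \citet{Bukh2017}, who also showed that the attainable rank depends on arithmetic relations among the entries. Solving a problem first with arbitrary integer multiplicities is familiar from design theory \citep{Graver1973,Wilson1973}. Here we must also obtain skew-symmetry, keep every off-diagonal entry nonzero, and keep $\bm H$ positive semidefinite.

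Finally, comparing kernels through products along cycles is a standard tool in the study of principal minors; see \citet{Loewy1986}, and \citet{Gourieroux2026} for the identification of NDPPs. We use cycles of length three in the result on triples.

\section{Low-Rank Skew-Symmetric Matrices with Prescribed Magnitudes}
\label{sec:signing}

\subsection{Definition and Statement}

Write $[k]=\{1,\dots,k\}$. We consider items $a=(x,y)\in[Q]^k\times[Q]^k$. For two items $a=(x,y)$ and $a'=(x',y')$, put
\[
T(a,a')=\{i:x_i\ne x'_i\},\qquad S(a,a')=\{i:y_i\ne y'_i\}.
\]

\begin{definition}
A weight system of order $k\ge2$ consists of distinct primes $p_T>k$ and positive even integers $d_S$, indexed by the nonempty sets $T,S\subseteq[k]$. The weight of a pair $a\ne a'$ is
\[
w(a,a')=\begin{cases}p_{T(a,a')}&\text{if }x\ne x',\\ d_{S(a,a')}&\text{if }x=x'.\end{cases}
\]
\end{definition}

\begin{theorem}\label{thm:signing}
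Fix a weight system of order $k$. Let $q$ be a sufficiently large prime and $Q=q^k$. There is a skew-symmetric matrix $\bm M$ of order $Q^{2k}$ with
\[
|M_{aa'}|=w(a,a')\quad(a\ne a'),\qquad \rank\bm M=O(Q^{k+3}).
\]
The threshold for $q$ and the implied constant depend only on the weight system.
\end{theorem}

We will label each pair of items by a word of length $k$ over an alphabet that does not depend on $q$. Each letter has a mass $\pm1$, and its indicator matrix equals its mass times the identity, up to a low-rank error. Low rank of $\bm M$ then follows from finitely many linear equations on words. We solve these equations first and construct the labeling afterwards.

\subsection{Signed Latin Arrays}

A \emph{signed set} is a finite set $\Sigma$ with masses $\mu:\Sigma\to\{\pm1\}$ that sum to $1$. Up to renaming, it is
\[
\Sigma_s=\{o,1^+,1^-,\dots,s^+,s^-\},\qquad \mu(o)=1,\quad \mu(l^\pm)=\pm1 .
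\]
A product of signed sets, with masses multiplied, is a signed set. A map is \emph{mass-preserving} if the preimage of each point $c$ has total mass $\mu(c)$. Compositions of such maps are mass-preserving. For $s'\ge s$, one example is the map $\pi:\Sigma_{s'}\to\Sigma_s$ that fixes $\Sigma_s$ and sends all other points to $o$.

\begin{lemma}\label{lem:latin}
For all $s\ge0$ and $j\ge1$, there are $s'\ge s$ and a map $f:\Sigma_{s'}^{\,j}\to\Sigma_s$ that is mass-preserving in each argument whenever the other arguments are fixed.
\end{lemma}

\begin{proof}
For $j=1$, use the identity. For $j=2$, take $s'=2s+3$ and read the indices $l\in[s']$ cyclically. We define a symmetric array. Set $f(o,c)=f(c,o)=\pi(c)$ and
\[
f(l^+,l^+)=\pi(l^-),\qquad f(l^+,l^-)=f(l^-,l^+)=f(l^-,l^-)=\pi(l^+).
\]
Each pair of distinct indices is uniquely of the form $\{l,l+r\}$ with $1\le r\le s+1$. For signs $\alpha,\beta$, set
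\[
f\bigl(l^\alpha,(l+r)^\beta\bigr)=f\bigl((l+r)^\beta,l^\alpha\bigr)=
\begin{cases}
r^\beta&\text{if }r\le s,\\
o&\text{if }r=s+1,\ \beta=+,\\
\pi(l^-)&\text{if }r=s+1,\ \beta=-.
\end{cases}
\]
Write $\langle c\rangle$ for the unit mass at $c\in\Sigma_s$. We check that in every row the entries, weighted by the column masses, add up to
\[
\langle o\rangle+\sum_{r\le s}\bigl(\langle r^+\rangle-\langle r^-\rangle\bigr).
\]
This holds for row $o$, which is $\pi$. In row $l^\alpha$, the columns $o,l^+,l^-$ together contribute $\langle\pi(l^-)\rangle$, for either sign $\alpha$. The columns $(l+r)^\pm$ with $1\le r\le s+1$ contribute
\[
\sum_{r\le s}\bigl(\langle r^+\rangle-\langle r^-\rangle\bigr)+\langle o\rangle-\langle\pi(l^-)\rangle .
\]
The columns $(l-r)^+$ and $(l-r)^-$ have equal entries and cancel. This proves the claim for rows, and symmetry gives it for columns.

To pass from $j$ to $j+1$, take arrays $f_2:\Sigma_{s'}^2\to\Sigma_s$ and $f_j:\Sigma_{s''}^{\,j}\to\Sigma_{s'}$, and use $f_2(f_j(c_1,\dots,c_j),\pi(c_{j+1}))$ with $\pi:\Sigma_{s''}\to\Sigma_{s'}$.
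\end{proof}

\subsection{Solving the Equations on Words}

For a signed set $\Sigma$, define the alphabet
\[
\cA(\Sigma)=\{0,1\}\sqcup\bigl(\{0,1\}\times\Sigma\bigr),\qquad
\mu(b)=(-1)^b,\qquad \mu(b,c)=-(-1)^b\mu(c).
\]
The letters $0,1$ are \emph{inner}, and the others are \emph{outer}. The \emph{bit} of the letters $b$ and $(b,c)$ is $b$. For a word $z\in\cA(\Sigma)^k$, let $T(z)$ be the set of its outer positions, and let $\supp z$ be the set of positions not occupied by the inner letter $0$. For $z\ne0$, put $w(z)=p_{T(z)}$ if $T(z)\ne\emptyset$, and $w(z)=d_{\supp z}$ otherwise.

For a function $\varphi$ on words, let $\partial_i\varphi=\sum_{z_i}\mu(z_i)\varphi(z)$, a function of the other positions. These operations commute. We use two facts.

\begin{itemize}
\item[(F1)] If $\varphi$ depends on $z_i$ only through its bit, or only through whether it is inner, then $\partial_i\varphi=0$. Indeed, the letters with a given bit have total mass zero, as do the inner letters and the outer letters.
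\item[(F2)] If $\partial_i\psi=0$ for all $i$ and $\chi$ is affine, then $\partial_i\partial_{i'}$ annihilates $\chi(|T(z)|)\psi(z)$ for $i\ne i'$. Indeed, $\chi(|T(z)|)$ is a sum of functions of single positions $l$, and at least one of $i,i'$ differs from $l$.
\end{itemize}

Let $\bm e_1,\dots,\bm e_k$ be the standard basis of $\mathbb Z^k$.

\begin{lemma}\label{lem:words}
For every weight system there are a signed set $\Sigma$ and a function $\varphi:\cA(\Sigma)^k\to\mathbb Z^k$ such that the following hold.

\textup{(a)} $\varphi(0)=0$, and $\partial_i\partial_{i'}\varphi=0$ for all $i\ne i'$.

\textup{(b)} For each $z\ne0$, we have $\varphi(z)=\pm w(z)\bm e_i$ for some $i\in\supp z$.
\end{lemma}

\begin{proof}
Call $\varphi$ \emph{$j$-correct} if it satisfies (a), satisfies (b) whenever $|T(z)|\le j$, and has the following property for every $z\ne0$:
\begin{equation}\label{eq:odd}
\varphi(z)/w(z)\text{ is an integer vector supported in }\supp z\text{, with odd coordinate sum.}
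\end{equation}
We construct a $j$-correct function for $j=0,\dots,k$, enlarging $\Sigma$ at each step.

The primes $p_T$ are distinct and exceed $k$. By the Chinese remainder theorem, for each $j\in\{0,\dots,k\}$ there is an integer $n_j$ such that $\chi_j(l)=1+n_j(l-j)$ satisfies
\begin{equation}\label{eq:crt}
\chi_j(j)=1,\qquad p_T\mid\chi_j(|T|)\quad\text{whenever }|T|>j.
\end{equation}

\emph{The case $j=0$.} Take $\Sigma=\{o\}$. Let $S(z)$ be the set of positions with bit $1$, and define
\[
\varphi(z)=p_{T(z)}\bm e_{\min T(z)}+\chi_0(|T(z)|)\,d_{S(z)}\bm e_{\min S(z)},
\]
where a term indexed by the empty set is zero. Facts (F1) and (F2) give (a). If $T(z)=\emptyset$ and $z\ne0$, then $S(z)=\supp z$ and (b) holds. If $T(z)\ne\emptyset$, then by \eqref{eq:crt} and the evenness of $d_S$, the vector $\varphi(z)/w(z)$ is $\bm e_{\min T(z)}$ plus an even integer vector supported in $\supp z$. Hence $\varphi$ is $0$-correct.

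\emph{The step from $j-1$ to $j$.} Let $\varphi$ be $(j-1)$-correct over $\Sigma$. Choose $s$ with $\|\varphi(v)/w(v)\|_1\le2s+1$ for all words $v\ne0$. By \eqref{eq:odd}, after adding cancelling pairs, $\varphi(v)/w(v)$ is a sum of exactly $2s+1$ vectors $\pm\bm e_i$ with $i\in\supp v$. So there is a map
\[
u_v:\Sigma_s\to\{\pm\bm e_i:i\in\supp v\}\qquad\text{with}\qquad\sum_{c}\mu(c)u_v(c)=\varphi(v)/w(v).
\]
Take $f:\Sigma_{s'}^{\,j}\to\Sigma_s$ from Lemma~\ref{lem:latin}, and replace $\Sigma$ by $\Sigma\times\Sigma_{s'}$. An outer letter now has the form $z_i=(b_i,c_i,c_i')$. Let $\bar z$ be the word obtained by forgetting all $c'_i$. Forgetting is mass-preserving in each position, so $z\mapsto\varphi(\bar z)$ is again $(j-1)$-correct.

Fix $T$ with $|T|=j$. For words with $T(z)=T$, define
\begin{equation}\label{eq:psi}
\psi_T(z)=p_T\,u_{\bar z}\bigl(f((c_i')_{i\in T})\bigr)-\varphi(\bar z).
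\end{equation}
This is an integer vector supported in $\supp z$, with even coordinate sum. Since $f$ is mass-preserving in each argument, for $i\in T$ we have
\begin{equation}\label{eq:line}
\sum_{c_i'}\mu(c_i')\psi_T(z)=p_T\sum_{c\in\Sigma_s}\mu(c)u_{\bar z}(c)-\varphi(\bar z)=0 .
\end{equation}
Extend $\psi_T$ to all words as follows. If $T\not\subseteq T(z)$, its value is zero. Otherwise, replace each letter outside $T$ by its bit, viewed as an inner letter, and evaluate \eqref{eq:psi}. This replacement does not enlarge the support of the word. Thus all values of $\psi_T$ are integer vectors supported in $\supp z$, with even coordinate sum. Moreover, $\partial_i\psi_T=0$ for every $i$, by \eqref{eq:line} if $i\in T$ and by (F1) if $i\notin T$.

Now set
\[
\varphi'(z)=\varphi(\bar z)+\chi_j(|T(z)|)\sum_{|T|=j}\psi_T(z).
\]
It satisfies (a) by (F2). If $|T(z)|<j$, the added term vanishes. If $|T(z)|=j$, only $T=T(z)$ contributes, and \eqref{eq:psi} gives (b). If $|T(z)|>j$, then $w(z)$ divides $\chi_j(|T(z)|)$, so \eqref{eq:odd} is preserved. Hence $\varphi'$ is $j$-correct. The case $j=k$ is the lemma.
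\end{proof}

\subsection{From Words to Matrices}

Let $X=\mathbb F_q^k\times\mathbb F_q^k$ and $W=\{0\}\times\mathbb F_q^k$. For $Y\subseteq X$, let $\bm E(Y)$ be the real matrix indexed by $X$ whose $(u,u')$ entry is $1$ if $u-u'\in Y$ and $0$ otherwise. Then $\bm E(\{0\})=\bm I$. For a subspace $V$, the matrix $\bm E(V)$ has one all-ones block for each coset, so its rank is $q^{2k-\dim V}$.

\begin{lemma}\label{lem:letters}
Fix $k\ge2$ and $\cA=\cA(\Sigma)$. For every prime $q\ge2^k|\cA|$, there is a partition $X=\bigsqcup_{\alpha\in\cA}Y_\alpha$ with $Y_\alpha=-Y_\alpha$, $Y_0=\{0\}$ and $Y_1=W\setminus\{0\}$, such that each matrix
\[
\bm R_\alpha=\bm E(Y_\alpha)-\mu(\alpha)\bm I
\]
has rank $O(q^{k+1})$. The implied constant depends only on $k$ and $|\cA|$.
\end{lemma}

\begin{proof}
We first record an extension property. Let $\mathcal V$ be a nonempty family of at most $q$ subspaces of dimension $k$, and let $U$ be a subspace of smaller dimension. Then there is a $k$-dimensional subspace $V\supset U$ such that $V\setminus U$ misses every member of $\mathcal V$. To see this, note that the subspaces $U+V'$ with $V'\in\mathcal V$ are proper. Their union has at most $1+q(q^{2k-1}-1)<q^{2k}$ points. Adjoining to $U$ a vector outside this union leaves every intersection $U\cap V'$ unchanged. Repeat until the dimension is $k$.

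The inner letters satisfy the rank bound, because $\bm R_0=0$ and $\bm R_1=\bm E(W)$. We treat all outer letters but one in turn. Start with $\mathcal V=\{W\}$, and add to $\mathcal V$ each subspace produced by the extension property. All points assigned so far will lie in members of $\mathcal V$, and $|\mathcal V|$ will stay below $2^k|\cA|$.

If $\mu(\alpha)=-1$, extend $U=\{0\}$ to $V$ and put $Y_\alpha=V\setminus\{0\}$. Then $\bm R_\alpha=\bm E(V)$.

If $\mu(\alpha)=1$, we construct subspaces $U_\tau$ of dimension $|\tau|$, indexed by the binary strings $\tau$ of length at most $k-1$. For the empty string take $\{0\}$. Process the strings of length at most $k-2$ in order of length. Extend $U_\tau$ to $V_\tau$, and choose two distinct subspaces $U_{\tau0},U_{\tau1}$ of dimension $|\tau|+1$ between $U_\tau$ and $V_\tau$. Their intersection is $U_\tau$. The set
\[
Z_\tau=V_\tau\setminus(U_{\tau0}\cup U_{\tau1})
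\]
lies in $V_\tau\setminus U_\tau$, so it contains no previously assigned point. Assign it to $Y_\alpha$. By inclusion and exclusion,
\[
\bm E(Z_\tau)=\bm E(V_\tau)-\bm E(U_{\tau0})-\bm E(U_{\tau1})+\bm E(U_\tau).
\]
The sum over $\tau$ telescopes to
\[
\bm E(Y_\alpha)=\bm I+\sum_{|\tau|\le k-2}\bm E(V_\tau)-\sum_{|\tau|=k-1}\bm E(U_\tau),
\]
and hence $\rank\bm R_\alpha\le2^kq^{k+1}$.

Give all remaining points to the last outer letter. The alphabet has total mass zero, so $\sum_\alpha\bm R_\alpha$ is the all-ones matrix. The rank bound for the last letter follows from those for the others. All the sets constructed are closed under negation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signing}]
Take $\cA$ and $\varphi=(\varphi_1,\dots,\varphi_k)$ from Lemma~\ref{lem:words}; they do not depend on $q$. Identify $[Q]$ with $\mathbb F_q^k$, and view an item as $(a_1,\dots,a_k)\in X^k$ with $a_i=(x_i,y_i)$. Using Lemma~\ref{lem:letters}, label the pair $(a,a')$ by the word $z$ with $a_i-a_i'\in Y_{z_i}$ for all $i$. This labeling is symmetric, $\supp z=\{i:a_i\ne a_i'\}$, and $w(z)=w(a,a')$ for $a\ne a'$.

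Let $\bm O$ be any skew-symmetric matrix indexed by $X$ with off-diagonal entries $\pm1$, and define
\[
M_{aa'}=\sum_{i=1}^k\varphi_i(z)\,O_{a_ia'_i}.
\]
Then $\bm M$ is skew-symmetric, and Lemma~\ref{lem:words}(b) gives the required magnitudes.

The matrix with entries $\varphi_i(z)$ equals
\[
\sum_{z\in\cA^k}\varphi_i(z)\bigotimes_{l=1}^k\bigl(\mu(z_l)\bm I+\bm R_{z_l}\bigr).
\]
Expand the Kronecker products and group the terms by the set $J$ of positions at which $\mu(z_l)\bm I$ is chosen. Summing over the letters in $J$ replaces $\varphi_i$ by $(\prod_{l\in J}\partial_l)\varphi_i$, which vanishes for $|J|\ge2$. What remains is a linear combination of $O(1)$ Kronecker products, each with at least $k-1$ factors of the form $\bm R_\alpha$.

Entrywise multiplication by $O_{a_ia_i'}$ changes only the $i$th factor. Thus each resulting term has $k-2$ factors of rank $O(q^{k+1})$ and two further factors of order $q^{2k}$. Therefore
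\[
\rank\bm M=O\bigl(q^{(k+1)(k-2)+4k}\bigr)=O\bigl(q^{k^2+3k-2}\bigr)=O(Q^{k+3}).\qedhere
\]
\end{proof}

\section{Comparison of DRPP and NDPP with Unrestricted Repulsion}
\label{sec:comparison}

We use the pairwise interaction of \citet{Ishibashi2026}. For an NDPP with $H_{ii}>0$ for all $i$, expanding a $2\times2$ minor gives, as in their Lemma~2,
\begin{equation}\label{eq:gamma}
\Gamma_{ij}=\frac{P(\{i,j\})P(\emptyset)}{P(\{i\})P(\{j\})}=1-\frac{H_{ij}^2-A_{ij}^2}{H_{ii}H_{jj}} .
\end{equation}

\paragraph{Clustered pairwise attraction.}
Let $\Omega_1,\dots,\Omega_C$ be a partition of $\Omega$ into nonempty clusters of sizes $m_1,\dots,m_C$, with $C<N$. Fix $0<\gamma_-\le1<\gamma_+$ and put $\kappa=\sqrt{1-\gamma_-}$. The target is $\Gamma^\ast_{ij}=\gamma_+$ for two items of one cluster and $\Gamma^\ast_{ij}=\gamma_-$ otherwise. A model \emph{realizes} $\Gamma^\ast$ if $\Gamma_{ij}=\Gamma^\ast_{ij}$ for all $i\ne j$. The bound $r_A\ge(N-C)/2$ of \citet{Ishibashi2026} assumes that $\bm H$ equals
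\[
\bm H_0=(1-\kappa)\bm I+\kappa\mathbf 1\mathbf 1^\top .
\]
Our main result allows every $\bm H\succeq0$.

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$ and $0<\eta<1-\kappa$. There is a constant $\Lambda=\Lambda(\varepsilon,\eta,\gamma_+,\gamma_-)$ such that the following hold for every $N$ and every partition.

\textup{(i)} Every NDPP that realizes $\Gamma^\ast$ satisfies
\[
r_A(r_A+1)\ge\Bigl(1-\frac1{\gamma_+}\Bigr)(N-C).
\]

\textup{(ii)} Some NDPP realizes $\Gamma^\ast$ with $\bm H=\bm D+\bm F\bm F^\top$, where $\bm D$ is a positive diagonal matrix, $H_{ii}=1$, $\kappa\le H_{ij}\le\kappa+\eta$ for $i\ne j$, and
\[
r_A+\rank\bm F\le\Lambda\,(N-C)^{1/2+\varepsilon}.
\]

\textup{(iii)} Some NDPP realizes $\Gamma^\ast$ with
\[
r_A+r_H\le\Lambda\sum_{c=1}^Cm_c^{1/2+\varepsilon}\le\Lambda\sqrt C\,N^{1/2+\varepsilon}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

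By (i) and (ii), the least attraction rank of an NDPP is $(N-C)^{1/2+o(1)}$ as $N-C\to\infty$, uniformly over partitions. For fixed $C$, parts (i) and (iii) show that the least value of $r_A+r_H$ is also $N^{1/2+o(1)}$. The saving in attraction rank therefore does not require a symmetric part of high rank.

Since a DRPP realizes $\Gamma^\ast$ with attraction rank $C$, its advantage over all NDPPs is unbounded when $C=o(\sqrt N)$. Part (ii) shows that the linear bound does not extend to any fixed entrywise neighborhood of $\bm H_0$.

The constant $\Lambda$ from our proof is very large, but the linear bound already fails in small examples with a free symmetric part. Take one cluster $[n]^3$ and suppose $t=\gamma_+-1\le1/3$. For items $a,a'$, let $s_i=\sgn(a_i-a'_i)$ and $\delta_i=1-s_i^2$, and put
\[
A_{aa'}=\sqrt t\,\bigl(s_1(1-\delta_2-2\delta_3)+\delta_1s_2+\delta_2s_3\bigr).
\]
For $a\ne a'$, the magnitude is $2\sqrt t$ if the items differ only in the first coordinate, and $\sqrt t$ otherwise. Set $H_{aa'}=\sqrt{3t}$ in the first case, $H_{aa'}=0$ in the second, and $H_{aa}=1$. Then $\bm H\succeq0$, and every pairwise interaction is $1+t$. The matrix $\bm A$ is a sum of three matrices that each ignore one coordinate, so $r_A\le3n^2/2$ suffices. For $N=64$ this is $24$, whereas $\bm H=\bm H_0$ forces $r_A\ge32$.

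\paragraph{Interactions of triples.}
For distinct items $i,j,l$, define
\[
\Gamma_{ijl}=\frac{P(\{i,j,l\})P(\emptyset)^2}{P(\{i\})P(\{j\})P(\{l\})}.
\]
If the target distribution is invariant under permutations within a cluster, this quantity is constant on that cluster. Such a condition can take the place of the assumption $\bm H=\bm H_0$.

\begin{theorem}\label{thm:triples}
Suppose that an NDPP has $\Gamma_{ij}=\gamma_+>1$ on all pairs and $\Gamma_{ijl}=\omega$ on all triples of a set of $m\ge3$ items. If $\omega\ne3\gamma_+-2$, then $r_A\ge m/2-1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:triples}.
\end{proof}

Applied to a largest cluster, this gives $r_A\ge N/(2C)-1$. The pairwise log-linear model underlying the synthetic data of \citet{Ishibashi2026} has $\omega=\gamma_+^3>3\gamma_+-2$, so it is never exceptional. The DRPP in their Theorem~2 has
\[
\gamma_+=\frac{\gamma_-}{1-\sigma^2},\qquad
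\omega=\frac{(1-\kappa)^2(1+2\kappa)}{(1-\sigma)^2(1+2\sigma)},
\]
where $\sigma$ is the off-diagonal entry of $\bm S$ within a cluster. As rational functions of $\sigma$, the quantities $\omega$ and $3\gamma_+-2$ have poles of different orders at $\sigma=1$. Hence, for each $\gamma_-$ and all but finitely many $\gamma_+$, any NDPP that matches the pair and triple interactions of this DRPP has $r_A\ge N/(2C)-1$.

\section{Conclusion}

We showed that the least attraction rank of an NDPP realizing clustered pairwise interactions is $(N-C)^{1/2+o(1)}$ when the repulsion kernel is free. For fixed $C$, the separation from DRPPs thus holds without a prescribed kernel, with exponent exactly $1/2$. Uniform interactions of triples restore linear growth outside one exceptional value.

Several questions remain. We do not know whether the factor $(N-C)^{o(1)}$ can be replaced by a constant, or whether Theorem~\ref{thm:triples} holds at $\omega=3\gamma_+-2$. Our results concern exact realization, and do not bound the likelihood attainable by an approximate fit of given rank.

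\appendix
\section{Proofs of theorems}

For an invertible diagonal matrix $\bm D$, replacing $\bm L$ by $\bm D\bm L\bm D$ preserves the form \eqref{eq:ndpp}, the ranks, and all $\Gamma_{ij}$ and $\Gamma_{ijl}$. In the lower bounds we may therefore assume $H_{ii}=1$.

For the upper bounds, we first treat a family of regular partitions. Order the coordinates of $[Q]^k\times[Q]^k$ as $x_1,\dots,x_k,y_1,\dots,y_k$. In the \emph{$j$th prefix partition}, two items share a cluster when their first $j$ coordinates agree. This partition has $Q^j$ clusters of size $Q^{2k-j}$.

\begin{lemma}\label{lem:prefix}
Fix $\gamma_+,\gamma_-$, integers $k\ge2$ and $0\le j<2k$, and $\theta>0$. Let $q$ be a sufficiently large prime, $Q=q^k$, and $\Gamma^\ast$ the target of the $j$th prefix partition. There are a matrix $\bm G\succeq0$ with entries in $(0,2\theta)$ and a skew-symmetric matrix $\bm A$ such that $\rank\bm G\le Q^k$, $\rank\bm A=O(Q^{k+3})$, and
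\begin{equation}\label{eq:match}
1-(\kappa+G_{aa'})^2+A_{aa'}^2=\Gamma^\ast_{aa'}\qquad(a\ne a').
\end{equation}
If $j\le k$, the diagonal entries of $\bm G$ equal $\theta$.
\end{lemma}

\begin{proof}
We take $G_{aa'}=h_{T(a,a')}$ for a vector $h=(h_T)_{T\subseteq[k]}$. This entry depends only on $x$ and $x'$, so $\rank\bm G\le Q^k$.

By M\"obius inversion there are unique numbers $\beta_J$, linear in $h$, with $h_T=\sum_{J\subseteq[k]\setminus T}\beta_J$. Then $\bm G$ is the sum over $J$ of $\beta_J$ times the indicator matrix of the equivalence relation ``$x_i=x_i'$ for all $i\in J$''. These indicator matrices are positive semidefinite. For $h_T^\circ=\theta2^{-|T|}$, every $\beta_J$ equals $\theta2^{-k}>0$. Thus $\bm G$ is positive semidefinite, with entries in $(0,2\theta)$, for all $h$ near $h^\circ$.

It remains to choose such an $h$ so that the magnitudes required by \eqref{eq:match} are proportional to a weight system. For $u>0$, let
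\[
g_\pm(u)=\sqrt{(\kappa+u)^2-1+\gamma_\pm}.
\]
These functions are positive, continuous and strictly increasing, and $g_+^2-g_-^2=\gamma_+-\gamma_-$. Equation~\eqref{eq:match} asks for $|A_{aa'}|=g_+(h_T)$ within clusters and $|A_{aa'}|=g_-(h_T)$ between clusters, where $T=T(a,a')$. Let $\nu$ be an integer tending to infinity.

\emph{Pairs with $T=\emptyset$.} If $j\le k$, all these pairs lie within clusters. Set $d_+=2\nu$, $\xi=g_+(\theta)/d_+$ and $h_\emptyset=\theta$, and let every $d_S$ equal $d_+$.

If $j>k$, such a pair lies within a cluster exactly when $S(a,a')\cap[j-k]=\emptyset$. Set
\[
d_+=2\nu,\qquad d_-=2\Bigl\lfloor\nu\,\frac{g_-(\theta)}{g_+(\theta)}\Bigr\rfloor,\qquad
\xi=\sqrt{\frac{\gamma_+-\gamma_-}{d_+^2-d_-^2}} .
\]
For large $\nu$ we have $0<d_-<d_+$, and $\xi d_+\to g_+(\theta)$. Define $h_\emptyset$ by $g_+(h_\emptyset)=\xi d_+$. Then $h_\emptyset\to\theta$, and the choice of $\xi$ gives $g_-(h_\emptyset)=\xi d_-$. Let $d_S=d_+$ if $S\cap[j-k]=\emptyset$, and $d_S=d_-$ otherwise.

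\emph{Pairs with $T\ne\emptyset$.} Such a pair lies within a cluster exactly when $\min T>j$. Write $g_T=g_+$ in this case and $g_T=g_-$ otherwise. In both constructions above, $\xi\to0$. By the prime number theorem, for each $\delta>0$ the number of primes in $[u,(1+\delta)u]$ tends to infinity with $u$. We can therefore choose distinct primes $p_T>k$ with $\xi p_T\to g_T(h_T^\circ)$. For large $\nu$, define $h_T$ by $g_T(h_T)=\xi p_T$.

Now $h\to h^\circ$. Fix $\nu$ large enough that $\bm G$ has the required properties. None of these choices depends on $q$. Apply Theorem~\ref{thm:signing} to the resulting weight system and take $\bm A=\xi\bm M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

(i) Let $\bm Z$ be the $N\times C$ matrix whose columns are the cluster indicators $\mathbf 1_{\Omega_c}$, and let $\circ$ denote the entrywise product. Equation~\eqref{eq:gamma}, together with $H_{ii}=1$ and $A_{ii}=0$, gives
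\[
\bm A\circ\bm A=\bm H\circ\bm H-\gamma_+\bm I+(\gamma_--1)\mathbf 1\mathbf 1^\top+(\gamma_+-\gamma_-)\bm Z\bm Z^\top .
\]
Consider the quadratic form $f(\bm x)=\bm x^\top(\bm A\circ\bm A)\bm x$ on $\mathcal X=\ker\bm Z^\top$. By the Schur product theorem, $\bm H\circ\bm H\succeq0$. The last two terms in the display vanish on $\mathcal X$, so every eigenvalue of $f|_{\mathcal X}$ is at least $-\gamma_+$.

The matrix $\bm A\circ\bm A$ has trace zero, and $A_{ij}^2\ge\gamma_+-1$ for distinct items of one cluster. The vectors $\mathbf 1_{\Omega_c}/\sqrt{m_c}$ form an orthonormal basis of $\mathcal X^\perp$. Hence
\[
\tr(f|_{\mathcal X})=-\sum_{c=1}^C\frac1{m_c}\sum_{i,j\in\Omega_c}A_{ij}^2\le-(\gamma_+-1)(N-C).
\]
The number $n_-$ of negative eigenvalues of $f|_{\mathcal X}$ therefore satisfies
\begin{equation}\label{eq:inertia}
n_-\ge(1-1/\gamma_+)(N-C).
\end{equation}

Let $\bm b_i^\top$ and $\bm c_i^\top$ be the rows of $\bm B$ and $\bm C$, and put
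\[
\bm P=\sum_ix_i\bm b_i\bm b_i^\top,\qquad
\bm P'=\sum_ix_i\bm c_i\bm c_i^\top,\qquad
\bm Y=\sum_ix_i\bm b_i\bm c_i^\top .
\]
Expanding $A_{ij}^2=(\bm b_i^\top\bm c_j-\bm c_i^\top\bm b_j)^2$ yields
\[
f(\bm x)=2\tr(\bm P\bm P')-2\tr(\bm Y^2).
\]
The conditions $\bm P=0$ and $\bm Y+\bm Y^\top=0$ amount to $r_A(r_A+1)$ homogeneous linear equations in $\bm x$. On their solution space, $f(\bm x)=2\|\bm Y\|_F^2\ge0$. That space meets any subspace on which $f$ is negative definite only at zero. Thus $n_-\le r_A(r_A+1)$, and \eqref{eq:inertia} proves (i).

\medskip
(ii) Fix $k\ge2$ with $(k+3)/(2k-1)\le1/2+\varepsilon$, and put $\theta=\eta/2$. Implied constants below depend only on $\varepsilon,\eta,\gamma_+,\gamma_-$. Let $N'$ be the number of items in clusters of size at least two, so that $2\le N'\le2(N-C)$. By Bertrand's postulate, there is a prime $q$, large enough for Lemma~\ref{lem:prefix} with every $j<2k$, such that $Q=q^k$ satisfies
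\[
N'\le Q^{2k-1}=O(N').
\]

For $l=1,\dots,2k-1$, let group $l$ consist of the clusters with $Q^{l-1}<m_c\le Q^l$. It contains at most $N'/Q^{l-1}\le Q^{2k-l}$ clusters. They can therefore be embedded in distinct clusters of the $(2k-l)$th prefix partition. Restrict the two matrices of Lemma~\ref{lem:prefix} to the embedded items. Let $\bm G$ and $\bm A$ be the direct sums of these restrictions over the groups, with zero rows and columns for singleton clusters. Define
\[
\bm H=\bm D+\kappa\mathbf 1\mathbf 1^\top+\bm G,\qquad \bm D=\operatorname{diag}(1-\kappa-G_{ii}).
\]
All entries of $\bm G$ lie in $[0,\eta)$. Hence $\bm D$ has positive diagonal and $\bm H$ has the stated entries.

For two items in one group, \eqref{eq:gamma} and \eqref{eq:match} give $\Gamma_{ij}=\Gamma^\ast_{ij}$. Any other pair lies in different clusters and has $G_{ij}=A_{ij}=0$, so $\Gamma_{ij}=1-\kappa^2=\gamma_-$. Finally, write $\kappa\mathbf 1\mathbf 1^\top+\bm G=\bm F\bm F^\top$ and take $r_A=\rank(\bm A)/2$. There are at most $2k-1$ groups, so
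\[
r_A+\rank\bm F=O(Q^{k+3})=O\bigl((N')^{(k+3)/(2k-1)}\bigr)=O\bigl((N-C)^{1/2+\varepsilon}\bigr).
\]

\medskip
(iii) Keep $k$, and make each cluster, including each singleton, a group of its own. Apply Lemma~\ref{lem:prefix} to cluster $c$ with $j=0$, $\theta=1-\kappa$, and its own parameter $Q_c$ satisfying $m_c\le Q_c^{2k-1}=O(m_c)$. Form the direct sums as before. Now $G_{ii}=1-\kappa$, so $\bm H=\kappa\mathbf 1\mathbf 1^\top+\bm G$ already has unit diagonal. The same verification shows that $\bm H+\bm A$ realizes $\Gamma^\ast$, and
\[
r_A+r_H\le1+\sum_cO(Q_c^{k+3})=O\Bigl(\sum_cm_c^{1/2+\varepsilon}\Bigr).
\]
The last inequality in (iii) follows from $m_c^\varepsilon\le N^\varepsilon$ and $\sum_c\sqrt{m_c}\le\sqrt{CN}$. \qed

\subsection{Proof of Theorem~\ref{thm:triples}}\label{app:triples}

Restrict the kernel to the $m$ items, which cannot increase $\rank\bm A$, and put $t=\gamma_+-1$. With unit diagonal, the pairwise condition reads $L_{ij}L_{ji}=-t$. For $i\ne j$ we can therefore write
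\[
L_{ij}=\sqrt t\,s_{ij}e^{\theta_{ij}},\qquad s_{ij}=-s_{ji}\in\{\pm1\},\qquad\theta_{ij}=-\theta_{ji}\in\mathbb R .
\]
In particular, $A_{ij}=\sqrt t\,s_{ij}\cosh\theta_{ij}$. Expanding a $3\times3$ principal minor gives
\[
\omega=1+3t+2t^{3/2}s_{ij}s_{jl}s_{li}\sinh(\theta_{ij}+\theta_{jl}+\theta_{li}).
\]
Define $\lambda$ by $2t^{3/2}\sinh\lambda=\omega-1-3t$. The hypothesis on $\omega$ says that $\lambda\ne0$, and every triple satisfies
\begin{equation}\label{eq:cycle}
\theta_{ij}+\theta_{jl}+\theta_{li}=\lambda\,s_{ij}s_{jl}s_{li}.
\end{equation}

After conjugating by a diagonal sign matrix, we may assume $s_{1j}=1$ for all $j\ne1$. Put $u_1=-\lambda$ and $u_j=\theta_{1j}$ for $j\ne1$. These definitions and \eqref{eq:cycle} for the triples containing item $1$ give
\[
\theta_{ij}=u_j-u_i-\lambda s_{ij}\qquad\text{for all }i\ne j .
\]
Substituting back into \eqref{eq:cycle} and dividing by $\lambda$, we obtain $|s_{ij}+s_{jl}+s_{li}|=1$ for every triple. The tournament defined by the signs thus has no directed triangle, so it is transitive. Reorder the items so that $s_{ij}=1$ for $i<j$.

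Below the diagonal, we now have $A_{ij}=-\sqrt t\cosh(u_j-u_i+\lambda)$. Define $R_{ij}=\sqrt t\cosh(u_j-u_i+\lambda)$ for all $i,j$. Writing $\cosh$ as a sum of two exponentials shows that $\rank\bm R\le2$. The matrix $\bm A+\bm R$ is upper triangular with diagonal entries $\sqrt t\cosh\lambda>0$, so it has rank $m$. Hence $2r_A\ge\rank\bm A\ge m-2$. \qed

\end{document}
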